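# The Gain over 1/2 in Graphical Bilinear Bandits Is Exponentially Small in a Power of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical bilinear bandit the best joint arm is NP-hard to find, and a 1/2-approximation is easy. We study how much a polynomial-time learner can gain over 1/2 as a function of the dimension $d$ of the arms. We give an algorithm that gains $2^{-O(d)}$ on every graph, however many arms there are. Under the Unique Games Conjecture, we then show that gaining $2^{-cd^{1/16}}$ is NP-hard for an absolute constant $c>0$, even when the parameter matrix is known and all rewards lie in $[0,1]$. The optimal ratio is therefore $1/2+\exp(-d^{\Theta(1)})$. In contrast, the gain is at least polynomial in $1/d$ when all rewards lie in $\{0,1\}$.

## 1 Introduction

Neighboring antennas or wind turbines affect each other, so their settings have to be chosen jointly. Rizk et al. (2021) model this situation by a *graphical bilinear bandit* on a graph $\mathcal G=(V,E)$. In every round, the learner

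1. gives each node $i$ an arm $x^{(i)}$ from a finite set $\mathcal X\subset\mathbb R^d$,
2. sees a noisy version of $x^{(i)\top}\mathbf M_\star x^{(j)}$ on each edge $(i,j)$.

The aim is to find a joint arm with a large total reward. Rizk et al. prove that exact maximization is NP-hard. They obtain a 1/2-approximation by placing the best pair of arms on the two sides of a cut.

The appeal of a bilinear model is that the dimension $d$ replaces the number of arms $K$. All rewards can be estimated in a number of rounds polynomial in $d$ and $\log K$. Does the dimension also replace $K$ in the computational problem? More precisely, can one beat 1/2 by a margin that depends only on $d$, and can this margin be polynomial in $1/d$?

The first answer is yes and the second is no. Let $\rho_d$ be the supremum of the ratios achievable in polynomial time in dimension $d$. We prove that, for an absolute constant $c>0$ and all large $d$,
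$$
\frac12+2^{-14d-29}\ \le\ \rho_d\ \le\ \frac12+2^{-c\,d^{1/16}}. \tag{1}
$$
The left inequality is unconditional. The right one assumes $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture (UGC) of Khot (2002). A proof of the UGC was recently announced (OpenAI, 2026), and with it only $\mathrm P\neq\mathrm{NP}$ remains.

Section 4 presents the algorithm. Its gain is in fact controlled by the number of positive or of negative eigenvalues of $\mathbf M_\star$, whichever is smaller. Section 5 contains our main contribution, the construction of hard rewards in low dimension. Section 6 shows which features of the graph and of the rewards are needed for the gain to be so small.

## 2 Related Work

**Graphical bilinear bandits.** The ratio 1/2 is due to Rizk et al. (2021). Rizk et al. (2022) bound the $\alpha$-regret for an instance-dependent $\alpha\ge1/2$. The approximation guarantees of both papers come from joint arms that use two node-arms. We know of no earlier bound on $\rho_d-1/2$ that quantifies its decay with $d$.

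**Graph homomorphisms and constraint satisfaction.** With rewards in $\{0,1\}$, finding the best joint arm is the maximum graph homomorphism problem. Langberg et al. (2006) show that a constant improvement over 1/2 for that problem would solve an average-case version of subgraph isomorphism. Färnqvist et al. (2008) analyze cut algorithms for fixed target graphs. Håstad (2008) beats the uniformly random assignment by a margin that depends on the alphabet size. None of these guarantees is expressed through the rank of the rewards.

Raghavendra (2008) identifies the optimal ratio for each fixed reward with a semidefinite integrality gap, but leaves that gap to be evaluated. We apply his theorem to a positive semidefinite distribution on pairs of arms. This criterion is the analogue, for larger alphabets, of the positively correlated distributions of Austrin and Håstad (2012).

**Graphs without large negative eigenvalues.** Alon (1994) constructs triangle-free Cayley graphs whose nontrivial normalized eigenvalues are polynomially small. Distance graphs on spheres can have exponentially small negative eigenvalues (Bachoc et al., 2009), but those graphs contain triangles. We need an exponential bound, a weighted form of triangle-freeness and a low rank at the same time. Our alphabet uses sum-free sets of small bias, in the spirit of Alon's graphs. Our grid pattern resembles the logical operators of the quantum code of Shor (1995).

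## 3 Preliminaries and Notations

The graph $\mathcal G=(V,E)$ has $n$ nodes, $m>0$ directed edges and no loops, and $(i,j)\in E$ implies $(j,i)\in E$. The set $\mathcal X$ consists of $K$ node-arms that span $\mathbb R^d$. The expected global reward of a joint arm $\mathbf x\in\mathcal X^n$ is
$$
r(\mathbf x)=\sum_{(i,j)\in E}x^{(i)\top}\mathbf M_\star x^{(j)} .
$$
It depends only on the symmetric part of $\mathbf M_\star$, so we take $\mathbf M_\star$ symmetric. Inputs to algorithms are rational.

Let $r_\star$ and $r_{\min}$ be the largest and smallest values of $r$. Following Rizk et al. (2021), a joint arm *achieves ratio* $\rho$ if
$$
r(\mathbf x)-r_{\min}\ge\rho\,(r_\star-r_{\min}).
$$
For nonnegative rewards and $\rho\le1$, this implies $r(\mathbf x)\ge\rho r_\star$. Our hard instances have $r_{\min}=0$. Hence (1) also holds for the ordinary approximation ratio with nonnegative rewards.

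The *index* $h$ of $\mathbf M_\star$ is the smaller of its number of positive eigenvalues and its number of negative eigenvalues. Thus $h\le d/2$. We also use the quantity
$$
\gamma(\mathcal G)=\max\Big\{-\frac1m\sum_{(i,j)\in E}\langle v_i,v_j\rangle\ :\ v_i\in\mathbb R^n,\ \|v_i\|_2\le1\Big\}.
$$

We write $[N]=\{1,\dots,N\}$. A *character* of a finite vector space $\Gamma$ over $\mathbb F_2$ is a homomorphism $\chi:\Gamma\to\{\pm1\}$. Every real function on $\Gamma$ has a unique Fourier expansion $W=\sum_\chi\widehat W(\chi)\chi$.

## 4 A Gain Independent of the Number of Arms

Our algorithm needs a cut that exceeds 1/2 whenever $\gamma(\mathcal G)$ is not too small. The next lemma is the truncation rounding of Charikar and Wirth (2004), made deterministic as in Alon and Naor (2006).

**Lemma 4.1.** *A cut containing a fraction at least $\frac12+\gamma(\mathcal G)^3/128$ of the edges can be found in deterministic polynomial time.*

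> **Algorithm 1: Two-partition allocation**
>
> **Input:** $\mathcal G$, $\mathcal X$, $\mathbf M$
>
> 1. Split $V$ into two parts using Lemma 4.1.
> 2. Separately, split $V$ into three parts. Place each node in turn in a part that contains the fewest of its neighbors.
> 3. List the at most $K^2+K^3$ joint arms that are constant on the parts of one of these two partitions.
> 4. Return the listed joint arm with the largest reward under $\mathbf M$.

**Theorem 4.2.** *On input $\mathbf M_\star$ of index $h$, Algorithm 1 runs in time polynomial in the input size and achieves ratio*
$$
\frac12+2^{-27h-29}.
$$

Since $h\le d/2$, this gives the left side of (1).

**Sketch of proof.** Suppose that the algorithm gains almost nothing. Then the optimal joint arm earns nearly the largest possible edge reward on average, while independent sampling from any distribution earns much less. We cover the arms by $501^h$ classes, on each of which the reward is nearly a semidefinite form. These classes provide vectors that certify $\gamma(\mathcal G)\ge501^{-h}/140$, and Lemma 4.1 applies. The details are in Appendix A.

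The list in Step 3 does not depend on $\mathbf M$, so the algorithm tolerates estimation errors. Suppose that the noise variables are independent, centered and $\sigma$-sub-Gaussian. We explore as Rizk et al. (2021) do: in each round, every node independently draws an arm from a G-optimal design on $\mathcal X$.

**Corollary 4.3.** *Let $\Delta>0$ and $\delta\in(0,1)$. Let $\hat{\mathbf M}$ be the least squares estimate after*
$$
t\ge\max\Big\{8d^2\log\frac{2d^2}{\delta},\ \frac{4\sigma^2d^2}{m\Delta^2}\log\frac{4K^2}{\delta}\Big\}
$$
*rounds. With probability at least $1-\delta$, Algorithm 1 run on $\hat{\mathbf M}$ returns $\mathbf x$ with*
$$
r(\mathbf x)-r_{\min}\ge\Big(\frac12+2^{-27h-29}\Big)(r_\star-r_{\min})-2m\Delta,
$$
*where $h$ is the index of $\mathbf M_\star$.*

## 5 Construction of a Hard Instance

We now show that no efficient algorithm can guarantee a gain polynomial in $1/d$.

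**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for all large $d$. There exist $\mathcal X\subset\{0,\pm1\}^d$ and a rational diagonal matrix $\mathbf M_\star$, with $x^\top\mathbf M_\star x'\in[0,1]$ for all $x,x'\in\mathcal X$, for which achieving ratio $\frac12+2^{-cd^{1/16}}$ is NP-hard under the UGC.*

Here the arms and the matrix are fixed, and the graph is the only input. Rewards can be simulated, so the bound also applies to randomized polynomial-time learners that succeed with probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.1 Three Requirements on the Reward

We index the arms by a vector space $\Gamma$ over $\mathbb F_2$ and give the pair $(y,y')$ the reward $W(y+y')$. The following statement needs no complexity assumption.

**Theorem 5.2.** *There is a constant $C$ such that, for every integer $k\ge1$, there exist a finite vector space $\Gamma$ over $\mathbb F_2$, a rational function $W:\Gamma\to[0,1]$ with $W(0)=0$, and a random element $Z\in\Gamma$ with rational law, satisfying the following.*

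- **(a)** *$W$ has at most $Ck^{16}$ nonzero Fourier coefficients.*
- **(b)** *$\mathbb E\,W(Y+Y')\le1/2$ whenever $Y,Y'\in\Gamma$ are independent and identically distributed.*
- **(c)** *$W(Z)=1$ almost surely, and $\mathbb E\,\chi(Z)\ge-2^{-k}$ for every character $\chi$.*

Property (a) bounds the dimension. Property (b), which is the bound of Motzkin and Straus (1965) for triangle-free graphs, limits the average reward on large complete graphs to about 1/2. Property (c) gives the semidefinite relaxation a value of about $1-2^{-k}$ on those graphs. Appendix C deduces Theorem 5.1 from this gap.

The difficulty is that (b) and (c) conflict. If $W(z)=W(z')=1$, then (b), applied to masses $\frac12,\frac14,\frac14$ on $0,z,z'$, forces $W(z+z')=0$ exactly. On the other hand, (c) implies that the support of $Z$ meets every subspace of codimension at most $k$. So no $k$ linear tests separate this support from $0$. Our solution makes $W(z+z')$ vanish through a global cancellation.

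### 5.2 A Reward on a Grid

Set $\kappa=10^{-4}$, $\zeta=\kappa^2/16$ and $N=k/\kappa$. We first fix an alphabet that does not depend on $k$.

**Lemma 5.3.** *There exist an integer $\ell$ and disjoint nonempty sets $\Lambda_{10},\Lambda_{01},\Lambda_{11}\subset\mathbb F_2^\ell$ such that:*

1. *no nonempty set of at most six elements of their union sums to zero;*
2. *on each of the three sets, the mean of every nontrivial character has absolute value at most $\zeta$.*

Let $\Lambda_{00}=\{0\}$, and let $\Lambda$ be the union of the four sets. The *label* $(e(u),s(u))$ of $u\in\Lambda$ is the subscript of the set that contains it. Outside $\Lambda$, put $e=s=0$. By Item 1, distinct two-element subsets of $\Lambda$ have distinct nonzero sums. We may therefore define
$$
\phi(u+v)=\big(e(u)-e(v)\big)\big(s(u)-s(v)\big)\qquad(u,v\in\Lambda), \tag{2}
$$
and $\phi=0$ outside $\Lambda+\Lambda$. In particular, $\phi(u)=e(u)s(u)$ on $\Lambda$.

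**The reward.** Let $\Gamma=(\mathbb F_2^\ell)^{N\times N}$. An element $z$ has one entry $z_{ab}$ in each *cell* $(a,b)$. Write $\bar e_a(z)$ and $\bar s_a(z)$ for the means of $e(z_{ab})$ and $s(z_{ab})$ over row $a$. Define
$$
B(z)=\frac{1}{(1-\kappa)^2N^2}\sum_{a,b}\phi(z_{ab}).
$$
Define also the *defect* $D=D_{\Lambda}+D_e+D_s$, where
$$
D_\Lambda=\frac{\#\{(a,b):z_{ab}\notin\Lambda\}}{N^2},\qquad
D_e=\frac1N\sum_a(\bar e_a-1+\kappa)^2,\qquad
D_s=\frac1N\sum_a\bar s_a(1-\bar s_a).
$$
The reward is
$$
W=B^6\Big(4-3B^2-\frac D3\Big). \tag{3}
$$

**The random element.** Draw independent uniform $k$-subsets $T_0,T_1,\dots,T_N$ of $[N]$. Give cell $(a,b)$ the label
$$
(e,s)=\big(\mathbf 1[b\notin T_a],\ \mathbf 1[a\notin T_0]\big).
$$
Given the labels, draw the entries $Z_{ab}$ independently, each uniform in its set $\Lambda_{es}$.

**Sketch of proof of Theorem 5.2.** Each monomial of (3) involves at most eight of the $N^2$ cells, which gives (a).

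If $z$ and $z'$ have zero defect, then in each row $s-s'$ is constant and $e-e'$ sums to zero. By (2), $B(z+z')=0$. A stable version of this cancellation gives (b).

For (c), the hidden sets $T_a$ can set any small collection of cells to zero. We show that this makes $\mathbb E\chi(Z)$ positive for every character that reads few cells. A character that reads many cells has an exponentially small mean. The details are in Appendix B.

## 6 Influence of the Graph and of the Rewards on the Gain

A stretched-exponential decay needs both a large chromatic number and rewards that take intermediate values. The proofs for this section are in Appendix D.

**Proposition 6.1.** *Algorithm 1 achieves ratio $\frac12+\frac1{128q^3}$ if $\mathcal G$ is $q$-colorable. It achieves ratio $\frac12+\frac1{1024d^3}$ on every graph if all rewards $x^\top\mathbf M_\star x'$ lie in $\{0,1\}$.*

The first bound is a weak form of known estimates on cuts (see Balla et al., 2023). The second shows that no family of unweighted target graphs could give Theorem 5.1.

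| Instances | Gain guaranteed by Algorithm 1 | Gain shown to be hard |
|---|---|---|
| $q$-colorable graph | $\Omega(q^{-3})$ | |
| Rewards in $\{0,1\}$, dimension $d$ | $\Omega(d^{-3})$ | |
| Index at most $h$, any dimension | $2^{-O(h)}$ | $2^{-\Omega(h^{1/16})}$ |
| Rewards in $[0,1]$, dimension $d$ | $2^{-O(d)}$ | $2^{-\Omega(d^{1/16})}$ |

*Table 1: Gain over 1/2 for four classes of instances.*

For the two-arm allocations of Rizk et al. (2021, 2022), the barrier holds without any complexity assumption, even if a maximum cut is given.

**Proposition 6.2.** *For the arms and the matrix of Theorem 5.1, there is a graph on which no joint arm with at most two distinct node-arms achieves ratio $\frac12+2^{-cd^{1/16}}$.*

## 7 Conclusion

In every fixed dimension, the ratio 1/2 can be improved uniformly over graphs and arm sets. Under the UGC and $\mathrm P\ne\mathrm{NP}$, the best improvement is $\exp(-d^{\Theta(1)})$, although the cost of estimating the rewards to a given accuracy is polynomial in $d$ and $\log K$. Our bounds are asymptotic, and we have not optimized their constants. They do not determine the power of $d$, which lies between $1/16$ and $1$. Finding it is the main open question.

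## A A Gain Independent of the Number of Arms

### A.1 Proof of Lemma 4.1

Placing opposite unit vectors on the ends of one edge, and zero elsewhere, shows that $\gamma(\mathcal G)\ge2/m$. Semidefinite programming therefore finds, in polynomial time, rational vectors $v_i$ in the unit ball with value $\gamma'\ge\gamma(\mathcal G)/2$.

Let $g$ be uniform in a four-wise independent family of sign vectors of polynomial size. The variables $G_i=\langle g,v_i\rangle$ satisfy $\mathbb EG_i^2\le1$ and $\mathbb EG_i^4\le3$. Let $\tilde G_i$ be $G_i$ clipped to $[-T,T]$, where $T=2/\gamma'$. Since $|G_i-\tilde G_i|\le G_i^2/(4T)$, this difference has $L^2$ norm at most $1/(2T)$. By Cauchy–Schwarz,
$$
\big|\mathbb E\tilde G_i\tilde G_j-\langle v_i,v_j\rangle\big|\le1/T=\gamma'/2 .
$$
By enumeration, we find $g$ for which the numbers $t_i=\tilde G_i/T\in[-1,1]$ satisfy
$$
\frac1m\sum_{(i,j)\in E}t_it_j\le-\frac{\gamma'^3}{8}.
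$$
This sum is affine in each $t_i$. We can thus move the $t_i$ to $\pm1$ one at a time without increasing it. The resulting cut contains a fraction at least $\frac12+\gamma'^3/16$ of the edges. ∎

### A.2 Proof of Theorem 4.2

The running time is clear, and we may assume $r_\star>r_{\min}$. For $x,y\in\operatorname{conv}\mathcal X$, set
$$
w(x,y)=\frac{m\,x^\top\mathbf M_\star y-r_{\min}}{r_\star-r_{\min}}.
$$
The normalized reward $(r(\mathbf x)-r_{\min})/(r_\star-r_{\min})$ is the mean of $w$ over the edges. It lies in $[0,1]$, and its maximum is $1$.

If all nodes draw independently from a distribution with mean $\bar x$, the expected normalized reward is $w(\bar x,\bar x)$. Hence $w(\bar x,\bar x)\in[0,1]$ on $\operatorname{conv}\mathcal X$. Applying this to $x$, $y$ and their midpoint gives $w(x,y)\in[-1,2]$.

**Step 1: consequences of a small gain.** Let $\rho$ be the normalized reward of the output. Let $\theta\ge\frac12$ be the fraction of edges in the cut, and let $w_{\max}=\max_{\mathcal X^2}w\ge1$. Placing a maximizing pair on the two sides of the cut gives
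$$
\rho\ge\theta\,w_{\max}, \tag{4}
$$
because $w(x,x)\ge0$. At least $2/3$ of the edges join different parts of the second partition. Drawing one arm independently for each of its parts shows that $\rho\ge\frac23w(\bar x,\bar x)$ for every $\bar x\in\operatorname{conv}\mathcal X$.

Put $J=501^h$. If $\rho\ge\frac12+\frac1{40J}$, we are done. Otherwise,
$$
w_{\max}\le1+\frac1{20J}
\qquad\text{and}\qquad
w(\bar x,\bar x)\le\frac45\quad\text{on }\operatorname{conv}\mathcal X. \tag{5}
$$

**Step 2: a covering.** Let $F=\operatorname{span}(\mathcal X-\mathcal X)$. Equip it with the norm $\|\cdot\|$ whose unit ball is $\operatorname{conv}(\mathcal X-\mathcal X)$. Let
$$
Q(a,b)=\frac{m\,a^\top\mathbf M_\star b}{r_\star-r_{\min}}.
$$
Since $Q(x-x',y-y')=w(x,y)+w(x',y')-w(x,y')-w(x',y)$, we have $|Q(a,b)|\le6\|a\|\|b\|$ on $F$.

By the definition of $h$, the form $Q$ is positive or negative semidefinite on a subspace $L\subseteq F$ of codimension at most $h$. Put $\lambda=1/125$. By the usual volume bound, the unit ball of $F/L$ is covered by at most $(1+4/\lambda)^h=J$ balls of radius $\lambda/2$. A translate of $\mathcal X$ lies in the unit ball of $F$. So we can partition $\mathcal X$ into $J$ classes, possibly empty, whose convex hulls have diameter at most $\lambda$ modulo $L$.

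If $a$ is the difference of two points in the convex hull of one class, choose $l(a)\in L$ with $\|a-l(a)\|\le\lambda$. Then $\|l(a)\|\le1+\lambda$. Any two such differences satisfy
$$
|Q(a,b)-Q(l(a),l(b))|\le6\lambda(2+\lambda)\le\frac1{10}. \tag{6}
$$

**Step 3: vectors within a class.** We claim that each class admits Euclidean vectors $f_x$ such that, for all $x,y$ in the class,
$$
\|f_x\|_2^2\le6.1,\qquad \langle f_x,f_y\rangle\le\frac9{10}-w(x,y). \tag{7}
$$

Suppose first that $Q$ is positive semidefinite on $L$. By (6), $w(x,x)+w(y,y)-2w(x,y)\ge-\frac1{10}$. Then (5) gives $w(x,y)\le0.85$, and we take $f_x=0$.

Suppose now that $Q$ is negative semidefinite on $L$. Let $\bar x$ maximize $w(\bar x,\bar x)$ over the convex hull of the class. First-order optimality gives $w(\bar x,x)\le w(\bar x,\bar x)$ for every $x$ in the class. Therefore
$$
Q(x-\bar x,y-\bar x)\ge w(x,y)-w(\bar x,\bar x)\ge w(x,y)-\frac45 .
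$$
Take vectors with Gram matrix $-Q(l(x-\bar x),l(y-\bar x))$. Then (7) follows from (6) and $6(1+\lambda)^2\le6.1$.

**Step 4: vectors on the graph.** Place the vectors of different classes in orthogonal spaces. Let $j(x)\in[J]$ be the class of $x$, and define
$$
v_x=f_x\oplus\frac1{\sqrt{10}}\Big(\mathbf e_{j(x)}-\frac1J\mathbf 1\Big).
$$
Then $\|v_x\|_2^2\le7$. For all $x,y\in\mathcal X$,
$$
\langle v_x,v_y\rangle\le w_{\max}-w(x,y)-\frac1{10J}.
$$
Within a class this follows from (7) and $w_{\max}\ge1$. Between classes the left side equals $-1/(10J)$.

Average this inequality over the edges of an optimal joint arm. By (5), the right side has mean at most $-1/(20J)$. Rescaling the vectors gives $\gamma(\mathcal G)\ge1/(140J)$. By (4) and Lemma 4.1,
$$
\rho\ge\frac12+\frac1{128\cdot140^3\cdot501^{3h}}\ge\frac12+2^{-27h-29}.\qquad∎
$$

### A.3 Proof of Corollary 4.3

Let $\Sigma_{\mathcal X}$ be the second moment matrix of the design. By Kiefer and Wolfowitz (1960), $x^\top\Sigma_{\mathcal X}^{-1}x\le d$ on $\mathcal X$. Each sampled edge-arm has second moment $\Sigma=\Sigma_{\mathcal X}\otimes\Sigma_{\mathcal X}$, and every edge-arm $z=x\otimes x'$ satisfies $z^\top\Sigma^{-1}z\le d^2$.

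Let $\mathbf A_t$ be the sum of $zz^\top$ over the $mt$ sampled edge-arms. Then $\frac1m\Sigma^{-1/2}\mathbf A_t\Sigma^{-1/2}$ is a sum of $t$ independent positive semidefinite matrices, each with mean $\mathbf I$ and norm at most $d^2$. By the matrix Chernoff bound (Tropp, 2015), $\mathbf A_t\succeq\frac{mt}2\Sigma$ except with probability $d^2e^{-t/(8d^2)}\le\delta/2$.

Condition on arms for which this holds. The error on each estimated reward is sub-Gaussian with variance proxy $2\sigma^2d^2/(mt)$. All $K^2$ errors are then at most $\Delta$, except with probability
$$
2K^2e^{-mt\Delta^2/(4\sigma^2d^2)}\le\delta/2.
$$
On this event, the output is within $2m\Delta$ of the best listed joint arm. Theorem 4.2 concludes the proof. ∎

## B Construction of the Reward

### B.1 Proof of Lemma 5.3

Draw $\ell^2$ independent uniform vectors for each of the three sets. The probability that some one to six of the draws sum to zero is at most $(3\ell^2)^62^{-\ell}$. Outside this event, the draws are distinct and Item 1 holds. By Hoeffding's inequality, the probability that some nontrivial character has a mean larger than $\zeta$ in absolute value on one of the three samples is at most $6\cdot2^\ell e^{-\ell^2\zeta^2/2}$. Both bounds tend to zero as $\ell$ grows. ∎

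### B.2 Proof of Theorem 5.2(a)

Put $\omega=(1-\kappa)^{-2}-1<2.1\cdot10^{-4}$. Then $|B|\le1+\omega$ and $0\le D\le9/4$. The second factor of (3) is therefore positive, so $W\ge0$. Let $g(t)=t^6(4-3t^2)$. We have
$$
W=g(B)-\frac{B^6D}{3},\qquad 1-g(t)=(1-t^2)^2(1+2t^2+3t^4). \tag{8}
$$
Hence $W\le1$. Also $W(0)=0$, because $B(0)=0$.

The function $B$ is a sum of functions of one cell, and $D$ is a sum of functions of at most two cells. Thus $W$ is a sum of functions of at most eight cells. Its Fourier support has size at most $(2^\ell N^2)^8=Ck^{16}$, where $C=2^{8\ell}\kappa^{-16}$. ∎

### B.3 Proof of Theorem 5.2(b)

**Lemma B.1.** *If $z_1+z_2+z_3=0$, then*
$$
|B(z_1)|+|B(z_2)|+|B(z_3)|\le2+2\omega, \tag{9}
$$
$$
B(z_3)^2\le37\max\{D(z_1),D(z_2)\}. \tag{10}
$$

*Proof.* By (2), the support of $\phi$ is $\Lambda_{11}\cup(\Lambda_{10}+\Lambda_{01})$. For some $j\in\{0,1,2,3\}$, a sum of three of its elements consists of $j$ terms from $\Lambda_{11}$ and $3-j$ terms from each of $\Lambda_{10}$ and $\Lambda_{01}$. One of $j$ and $3-j$ is odd. After equal terms cancel, between one and six distinct terms remain, so the sum is nonzero by Lemma 5.3. In each cell, at most two of the three values of $\phi$ are therefore nonzero. This proves (9).

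For (10), write $e,s$ for the labels of $z_1$ and $e',s'$ for those of $z_2$. Let $\mathbb E$ denote the mean over cells. The value of $\phi$ at $z_3$ equals $(e-e')(s-s')$ on cells where both entries lie in $\Lambda$. Elsewhere the two differ by at most $2$. Moreover,
$$
\mathbb E(e-e')(s-s')=\mathbb E(\bar e_a-\bar e'_a)(\bar s_a-\bar s'_a)+\mathbb E(e-e')\big[(s-\bar s_a)-(s'-\bar s'_a)\big].
$$
In absolute value, the first term is at most $\sqrt{D_e(z_1)}+\sqrt{D_e(z_2)}$. The second is at most $2D_s(z_1)+2D_s(z_2)$, since $\mathbb E|s-\bar s_a|=2D_s(z_1)$. Using $D_\Lambda,D_s\le1$ and Cauchy–Schwarz, we obtain
$$
\frac{|B(z_3)|}{1+\omega}\le\sum_{i=1,2}\big(2D_\Lambda+2D_s+\sqrt{D_e}\big)(z_i)\le3\sum_{i=1,2}\sqrt{D(z_i)} .
$$
Since $36(1+\omega)^2<37$, this proves (10). ∎

**Lemma B.2.** *If $z_1+z_2+z_3=0$ and $w_i=W(z_i)$, then*
$$
2(w_1w_2+w_1w_3+w_2w_3)\le w_1+w_2+w_3 . \tag{11}
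$$

*Proof.* Order the points so that $w_1\ge w_2\ge w_3$. For fixed $w_2,w_3\in[0,1]$, inequality (11) is affine in $w_1$ and true at $w_1=0$. It suffices to check it at $w_1=1$, where it reads
$$
w_2+w_3+2w_2w_3\le1 .
$$
This is clear if $w_2\le1/3$. Assume $w_2>1/3$. We prove the stronger bound $3w_3\le1-w_2$.

Write $B_i=B(z_i)$. The function $g$ is even and increasing on $[0,1]$, and $g(0.7)<0.3$. Hence $|B_1|,|B_2|>0.7$. Set
$$
\tau=\max\{0,\,1-|B_1|,\,1-|B_2|\}<0.3 .
$$
By (9), $|B_3|\le2\tau+2\omega$. We will also use $w_3\le4B_3^6$, and $1-w_2\ge1-w_i$ for $i=1,2$.

*Case $\tau\ge100\omega$.* Here
$$
3w_3\le12(2.02\tau)^6\le12\cdot2.02^6\cdot0.3^4\,\tau^2\le6.7\tau^2 .
$$
Some $i\in\{1,2\}$ has $|B_i|=1-\tau$. By (8),
$$
1-w_2\ge1-g(1-\tau)\ge1.7^2\,(1+2\cdot0.7^2+3\cdot0.7^4)\,\tau^2\ge7.8\tau^2 .
$$

*Case $\tau<100\omega$.* Here $|B_3|\le202\omega<0.05$. Choose $i\in\{1,2\}$ with the larger defect. By (10),
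$$
3w_3\le12\cdot0.05^4\cdot37\,D(z_i)\le0.003\,D(z_i).
$$
By (8), $1-w_2\ge0.7^6D(z_i)/3\ge0.03\,D(z_i)$. ∎

We finish as in the classical proof of Mantel's theorem. Let $Y,Y',Y''$ be independent with a common law, and put $p=\mathbb EW(Y+Y')$. Apply (11) to their three pairwise sums and take expectations. By Jensen's inequality,
$$
3p\ge6\,\mathbb E_Y\Big[\big(\mathbb E_{Y'}W(Y+Y')\big)^2\Big]\ge6p^2 .
$$
Thus $p\le1/2$. ∎

### B.4 Proof of Theorem 5.2(c)

We need a positivity estimate for sampling without replacement.

**Lemma B.3.** *Let $T$ be a uniform $k$-subset of $[N]$, where $k=\kappa N$. Let $S\subseteq[N]$ have size at most $k/4$, and let $c_i\in[-\kappa/4,\kappa/4]$ for $i\in S$. Then*
$$
\mathbb E\prod_{i\in S\setminus T}c_i\ \ge\ (\kappa/4)^{|S|}.
$$

*Proof.* For $A\subseteq S$ and an integer $0\le p\le N$, let $q_j(p,A)$ be the coefficient of $t^j$ in $(1+t)^p\prod_{i\in A}(t+c_i)$. We claim that, for every integer $j\ge k/2+2|A|$,
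$$
q_j(p,A)\ge0\qquad\text{and}\qquad q_j(p,A)\ge\tfrac12q_{j-1}(p,A\setminus\{i\})\quad\text{for all }i\in A. \tag{12}
$$
We use induction on $|A|$. The empty case is clear. Fix $i\in A$ and put $A'=A\setminus\{i\}$. The induction hypothesis applies to $A'$ at the indices $j-2$, $j-1$ and $j$. Differentiating the polynomial of $A'$ gives
$$
j\,q_j(p,A')=p\,q_{j-1}(p-1,A')+\sum_{i'\in A'}q_{j-1}(p,A'\setminus\{i'\}),
$$
where the first term is absent if $p=0$. For $p\ge1$,
$$
q_{j-1}(p-1,A')=q_{j-1}(p,A')-q_{j-2}(p-1,A')\le q_{j-1}(p,A').
$$
Each term of the sum over $i'$ is at most $2q_j(p,A')$. Hence
$$
(j-2|A'|)\,q_j(p,A')\le N\,q_{j-1}(p,A').
$$
Since $j-2|A'|\ge k/2$, we get $0\le q_j(p,A')\le\frac2\kappa q_{j-1}(p,A')$. It follows that
$$
q_j(p,A)=q_{j-1}(p,A')+c_i\,q_j(p,A')\ge\tfrac12q_{j-1}(p,A')\ge0 .
$$
This proves (12).

Let $s=|S|$. The expectation in the lemma equals $q_k(N-s,S)/\binom Nk$. Since $k\ge k/2+2s$, we may apply (12) $s$ times. The expectation is then at least
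$$
2^{-s}\,\frac{\binom{N-s}{k-s}}{\binom Nk}=2^{-s}\prod_{i=0}^{s-1}\frac{k-i}{N-i}\ge\Big(\frac{3\kappa}8\Big)^s.\qquad∎
$$

All entries of $Z$ lie in $\Lambda$. In each row, $s$ is constant and $\bar e_a=1-\kappa$. Exactly $(N-k)^2$ cells have label $(1,1)$. So $D(Z)=0$, $B(Z)=1$ and $W(Z)=1$.

Fix a character $\chi(z)=\prod_{a,b}\chi_{ab}(z_{ab})$. Let $S$ be the set of cells where $\chi_{ab}$ is nontrivial. Given the labels, the mean of $\chi(Z)$ is a product over $S$. A cell with label $(0,0)$ contributes $1$. Any other cell contributes a factor of absolute value at most $\zeta$.

*Case $|S|>k/4$.* For every $A\subseteq[N]$ we have $\mathbb P(A\subseteq T_a)\le\kappa^{|A|}$. Expanding the product below and using the independence of the $T_a$ gives
$$
|\mathbb E\chi(Z)|\le\mathbb E\prod_{(a,b)\in S}\big(\zeta+\mathbf 1[b\in T_a]\big)\le(\zeta+\kappa)^{|S|}\le16^{-k/4}=2^{-k}.
$$

*Case $|S|\le k/4$.* Let $S_a=\{b:(a,b)\in S\}$ and $R=\{a:S_a\ne\emptyset\}$. For $a\in R$, consider the factor $\prod_b\chi_{ab}(Z_{ab})$. Let $\alpha_a$ be its mean given $a\in T_0$, and $\beta_a$ its mean given $a\notin T_0$.

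If $c_{ab}$ denotes the mean of $\chi_{ab}$ on $\Lambda_{10}$, then Lemma B.3 gives
$$
\alpha_a=\mathbb E\prod_{b\in S_a\setminus T_a}c_{ab}\ge(\kappa/4)^{|S_a|}.
$$
A row outside $T_0$ has no label $(0,0)$, so $|\beta_a|\le\zeta^{|S_a|}$. Since $\zeta=(\kappa/4)^2$, we have $|\beta_a/\alpha_a|\le\kappa/4$.

The rows are independent given $T_0$. A second application of Lemma B.3 yields
$$
\mathbb E\chi(Z)=\Big(\prod_{a\in R}\alpha_a\Big)\ \mathbb E\prod_{a\in R\setminus T_0}\frac{\beta_a}{\alpha_a}>0.\qquad∎
$$

## C From the Reward to Hardness

Fix a finite alphabet $\Gamma$ and a symmetric rational payoff $H:\Gamma^2\to[0,1]$. A *weighted instance* is a probability distribution $\pi$ on pairs of variables. Its optimum $\operatorname{opt}_H(\pi)$ is the largest expected payoff of an assignment. A graph is viewed as the uniform distribution on its edges.

The *basic semidefinite relaxation* chooses a unit vector $v_0$ and, for each variable $i$, pairwise orthogonal vectors $(v_{i,y})_{y\in\Gamma}$ that sum to $v_0$. For each pair $(i,j)$ in the support of $\pi$, the numbers $\langle v_{i,y},v_{j,y'}\rangle$ must form a probability distribution on $\Gamma^2$. The objective is the expected payoff under these distributions.

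**Theorem C.1** (Raghavendra, 2008). *Assume the UGC. Suppose that some instance has relaxation value at least $a$ and optimum at most $b<a$. Then, for every $0<\xi<(a-b)/2$, it is NP-hard to distinguish weighted instances with optimum at least $a-\xi$ from those with optimum at most $b+\xi$.*

Removing weights is standard (Crescenzi et al., 2001). We prove the version that we need.

**Lemma C.2.** *Fix $\Gamma$ and $\xi\in(0,1)$. Given a rational distribution $\pi$ on unordered pairs of distinct variables, one can build in polynomial time a simple graph $\mathcal G$ such that $|\operatorname{opt}_H(\mathcal G)-\operatorname{opt}_H(\pi)|\le\xi$ for every symmetric $H:\Gamma^2\to[0,1]$.*

*Proof.* Let $U$ be the set of variables. Put $R=\lceil4|U|^2/\xi\rceil$ and $k_{uv}=\lfloor R\pi_{uv}\rfloor$. The distribution $\pi'$ proportional to $(k_{uv})$ is within total variation $\xi/2$ of $\pi$.

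Let $q$ be the least prime that is at least $\max\{R,4|\Gamma|^2/\xi^2\}$. Replace each variable $u$ by the cloud $\{u\}\times\mathbb F_q^2$. For $u\ne v$, join $(u,a,b)$ to $(v,a',b')$ when
$$
aa'+b+b'\in\{0,\dots,k_{uv}-1\}.
$$
There are $k_{uv}q^3$ edges between the two clouds. Assignments that are constant on clouds show that $\operatorname{opt}_H(\mathcal G)\ge\operatorname{opt}_H(\pi')$.

Let $\mathbf A$ be the matrix of one relation $aa'+b+b'=t$, and let $\mathbf J$ denote an all-ones matrix. Then $\mathbf A$ is symmetric and $q$-regular. Counting common neighbors gives
$$
\mathbf A^2=q\mathbf I+\mathbf J-\mathbf I_q\otimes\mathbf J_q .
$$
Thus $\|\mathbf A-\mathbf J/q\|\le\sqrt q$.

Given an assignment, let $f_y$ and $f'_y$ be the indicator vectors of the letter $y$ in two clouds. Then
$$
\frac1{q^3}\Big|\sum_{y,y'}H(y,y')\,f_y^\top(\mathbf A-\mathbf J/q)f'_{y'}\Big|
\le\frac{\sqrt q}{q^3}\sum_y\|f_y\|_2\sum_{y'}\|f'_{y'}\|_2
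\le\frac{|\Gamma|}{\sqrt q}\le\frac\xi2 .
$$
So the value of the assignment is within $\xi/2$ of the expected value on $\pi'$ obtained by independently copying one uniform node from each cloud. Hence $\operatorname{opt}_H(\mathcal G)\le\operatorname{opt}_H(\pi')+\xi/2$. ∎

### Proof of Theorem 5.1

Let $k=\lfloor(d/C)^{1/16}\rfloor$ and $\varepsilon=2^{-k}$. For a suitable $c>0$ and all large $d$, we have $\varepsilon\le2^{-cd^{1/16}}$. It suffices to prove hardness of the ratio $\frac12+\varepsilon$. Take $\Gamma,W,Z$ from Theorem 5.2, and put $H(y,y')=W(y+y')$.

**The arms.** Let $\mathcal F$ be the Fourier support of $W$, so that $|\mathcal F|\le d$. Define
$$
x_y=(\chi(y))_{\chi\in\mathcal F},\qquad \mathbf M_\star=\operatorname{diag}\big(\widehat W(\chi)\big)_{\chi\in\mathcal F}.
$$
Then $x_y^\top\mathbf M_\star x_{y'}=H(y,y')$. The arms span $\mathbb R^{\mathcal F}$, since characters are linearly independent.

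If $|\mathcal F|<d$, pad the arms and the matrix with zeros, and add the new basis vectors as arms. These arms earn $0$ against every arm, so they do not change the optimum. On every graph, $r_\star=m\operatorname{opt}_H(\mathcal G)$. Also $r_{\min}=0$, because $W\ge0$ and $W(0)=0$.

**The integrality gap.** Consider the complete graph on $n_0$ variables. Property (b), applied to the empirical distribution of an assignment, bounds the optimum by
$$
b=\frac{n_0}{2(n_0-1)}.
$$
Define a probability distribution on $\Gamma^2$ with uniform marginals by
$$
\mathbf P(y,y')=\frac{\mathbb P(Z=y+y')+\varepsilon\,\mathbf 1[y=y']}{(1+\varepsilon)|\Gamma|}.
$$
The eigenvalues of this matrix are $(\mathbb E\chi(Z)+\varepsilon)/((1+\varepsilon)|\Gamma|)$. They are nonnegative by (c), and they are at most $1/|\Gamma|$. Therefore
$$
\mathbf I_{n_0}\otimes\big(\mathbf I/|\Gamma|-\mathbf P\big)+\mathbf J_{n_0}\otimes\mathbf P
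$$
is the Gram matrix of some vectors $v_{i,y}$. Its diagonal blocks are $\mathbf I/|\Gamma|$, and its other blocks are $\mathbf P$. The entries of every block sum to $1$, so the sums $\sum_yv_{i,y}$ all equal one unit vector. These vectors are feasible for the relaxation. By (c), their value is $a=1/(1+\varepsilon)$.

**The reduction.** Put $\rho=\frac12+\varepsilon$. Since $\rho a>\frac12$, we can fix $n_0$ and $\xi>0$ such that
$$
\rho\,(a-2\xi)>b+2\xi .
$$
Take a weighted instance from the promise problem of Theorem C.1. Pairs of equal variables earn nothing. Let $p$ be the weight of the other pairs. If $p=0$, the optimum is $0$. Otherwise, condition on those pairs and apply Lemma C.2.

Suppose that a joint arm $\mathbf x$ achieves ratio $\rho$ on the resulting graph. If the original optimum is at least $a-\xi$, then $p\,r(\mathbf x)/m\ge\rho(a-2\xi)$. If it is at most $b+\xi$, then $p\,r(\mathbf x)/m\le b+2\xi$. An algorithm that achieves ratio $\rho$ therefore distinguishes the two cases. ∎

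## D Influence of the Graph and of the Rewards

### D.1 Proof of Proposition 6.1

Suppose that a coloring of $V$ with $q$ colors leaves a fraction $p$ of the edges monochromatic. Assigning $\mathbf e_j-\frac1q\mathbf 1$ to the nodes of color $j$ gives
$$
\gamma(\mathcal G)\ge\frac1q-p. \tag{13}
$$
With $p=0$, the first claim follows from (4) and Lemma 4.1.

For the second claim, view the rewards as the adjacency matrix of a graph $\mathcal H$ on $\mathcal X$. This matrix has rank at most $d$. If $\mathcal H$ has a loop or has no edges, a constant joint arm is optimal. Otherwise $r_{\min}=0$ and $0<r_\star\le m$. If $\mathcal H$ contains a triangle, the second partition gives ratio $2/3$.

Assume now that $\mathcal H$ is triangle-free. Choose at most $d$ rows that span the row space. Every non-isolated vertex is adjacent to one of the corresponding vertices, since otherwise its column would vanish. Neighborhoods are independent sets, so $\mathcal H$ is $d$-colorable.

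If $r_\star\le(1-\frac1{2d})m$, the cut earns at least $m/2$ and gives ratio $\frac12+\frac1{4d}$. Otherwise, color each node by the color of its arm in an optimal joint arm. Monochromatic edges earn nothing, so they form a fraction at most $\frac1{2d}$. By (13), $\gamma(\mathcal G)\ge\frac1{2d}$. Inequality (4) and Lemma 4.1 conclude the proof. ∎

### D.2 Proof of Proposition 6.2

Keep the notation of the proof of Theorem 5.1. Let $\pi$ be the law of $\{Y,Y+Z\}$, where $Y$ is uniform in $\Gamma$ and independent of $Z$. The two elements are distinct, because $W(Z)=1$ and $W(0)=0$. The identity assignment has value $1$.

For every $f:\Gamma\to\{\pm1\}$, property (c) gives
$$
\mathbb Ef(Y)f(Y+Z)=\sum_\chi\widehat f(\chi)^2\,\mathbb E\chi(Z)\ge-\varepsilon .
$$
So every cut of $\pi$ has weight at most $(1+\varepsilon)/2$.

Apply Lemma C.2, and use its conclusion both for $H$ and for a payoff that records whether an edge is cut. The resulting graph has $r_\star\ge(1-\xi)m$, and each of its cuts contains at most $(\frac{1+\varepsilon}2+\xi)m$ edges. A joint arm with two node-arms earns $0$ on uncut edges and at most $1$ on cut edges. For small $\xi$, its reward is less than $(\frac12+\varepsilon)r_\star$. ∎
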